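\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Batch Selection with Many Disparities:\\ The Optimal Number of Retrainings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FairBatch (Roh et al., 2021) makes a model fairer by tuning the sampling probabilities of sensitive groups in a bilevel problem. Its update provably reaches the global optimum when there is a single disparity, which excludes equalized odds and demographic parity. We determine the cost of solving this problem globally for every fixed number $d$ of disparities. Let $F^*$ be the smallest attainable disparity, and let $L$ be the Lipschitz constant of the disparities as functions of the sampling probabilities. Reaching disparity $F^*+\eps$ takes
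\[
\Theta_d\Big(\log(L/\eps)+\big(\sqrt{L\min\{F^*,L\}}/\eps\big)^{d-1}\Big)
\]
retrainings. Our algorithm is deterministic, reads only the disparities, does not know $F^*$, and needs neither convex nor differentiable losses. The lower bound holds for randomized algorithms that see all derivatives of smooth convex losses. We also find a sharp threshold for growing $d$. Given $F^*\le\tau\le L/2$ and equal sampling budgets, a small change to the signed update of FairBatch attains any fixed excess disparity above $\sqrt{L\tau/2}$ in $O(d)$ steps. Any fixed excess below this value requires $e^{\Omega(d)}$ retrainings.
\end{abstract}

\section{Introduction}

Changing how minibatches are drawn is a convenient way to improve model fairness, because the rest of the training pipeline stays as it is. \citet{roh} formalized this idea as bilevel optimization. An inner optimizer trains a model under group sampling probabilities $\la\in\RR^d$. An outer optimizer chooses $\la$ to minimize $F(\la)$, the largest of $d$ disparities of the trained model.

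Their main theoretical result (Lemma~1 and Proposition~1 there) concerns $d=1$. Under either of two conditions on the losses, $F$ is quasiconvex, and a signed update with step $\alpha$ comes within $\alpha$ of the global minimizer in $O(1/\alpha)$ steps. Equalized odds \citep{hardt} already has $d=2$, and for $d\ge2$ their update is a heuristic. Later analyses of bilevel reweighting for many groups provide descent directions \citep{zeng} or rates for stationarity \citep{tanji}; Sec.~\ref{sec:related} gives a fuller comparison.

Our main contribution is an outer optimizer that finds the \emph{global} optimum for every $d$, together with a matching lower bound on the number of retrainings (Table~\ref{tab}). The cost is governed by the optimal value $F^*$. It is logarithmic in $1/\eps$ as long as $\eps\ge\sqrt{LF^*}$, and in particular whenever exact fairness is attainable. Below this accuracy it grows as $(\sqrt{LF^*}/\eps)^{d-1}$. For equalized odds with two groups, the answer is $\log(L/\eps)+\sqrt{LF^*}/\eps$.

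We also determine how far a signed update can go. The published rule can stall at $d=2$ even when $F^*=0$. We repair it by adding a pull toward equal sampling and by skipping coordinates that cannot move. For large $d$, no algorithm with subexponentially many retrainings has a better worst-case guarantee than the repaired rule, even by a constant factor.

\begin{table}[h]
\centering
\caption{Retrainings needed to reach disparity $F^*+\eps$, for fixed $d$ and $F^*\le L$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Disparities & Retrainings\\
\midrule
Signed update \citep{roh} & $d=1$ & $O(L/\eps)$\\
Grid search & any $d$ & $O((L/\eps)^d)$\\
Theorem~\ref{thm:main} & any $d$ & $O\big(\log(L/\eps)+(\sqrt{LF^*}/\eps)^{d-1}\big)$\\
Any algorithm (Theorem~\ref{thm:lower}) & any $d$ & $\Omega\big(\log(L/\eps)+(\sqrt{LF^*}/\eps)^{d-1}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
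The model parameter is $w$. The $i$th disparity compares two group losses $f_i(w)$ and $g_i(w)$, which share a sampling budget $c_i>0$. The loss on the remaining data is $h(w)$. We put $\Lambda=\prod_{i=1}^d[0,c_i]$ and $c_{\min}=\min_ic_i$. Dividing $\la$, $c$ and $h$ by a common factor, we assume $\sum_ic_i=1$, so $\Lambda$ has $\ell_1$-diameter one. The centered coordinates are $x_i(\la)=\la_i/c_i-1/2\in[-1/2,1/2]$. Each of the $2d$ \emph{facets} of $\Lambda$ is obtained by fixing one $\la_i$ at $0$ or $c_i$. The standard basis vectors are $e_i$.

\section{Bilevel Optimization with Many Disparities}
\label{sec:bilevel}

We study the general problem of \citet[Sec.~3.2]{roh}:
\begin{align*}
&F^*=\min_{\la\in\Lambda}F(\la),\qquad F(\la)=\|G(\la)\|_\infty,\qquad G_i(\la)=g_i(w_\la)-f_i(w_\la),\\
&w_\la\in\argmin_w J(w,\la),\qquad J(w,\la)=\textstyle\sum_{i=1}^d\big[\la_if_i(w)+(c_i-\la_i)g_i(w)\big]+h(w).
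\end{align*}
As in their analysis, the inner optimizer returns a global minimizer $w_\la$. A \emph{retraining}, or \emph{query}, at $\la\in\Lambda$ computes $w_\la$ and reveals $G(\la)$. We call $\la$ \emph{$\eps$-optimal} if $F(\la)\le F^*+\eps$.

\begin{assumption}\label{ass}
For a known $L>0$, we have $\|G(\la)-G(\la')\|_\infty\le L\|\la-\la'\|_1$ for all $\la,\la'\in\Lambda$.
\end{assumption}

\begin{remark}
Suppose the losses are convex and $C^2$, and the inner Hessian $H_\la$ at $w_\la$ is positive definite, as \citet{roh} assume when deriving their general update. Implicit differentiation gives $\partial G_i/\partial\la_j=v_i^\top H_\la^{-1}v_j$ with $v_i=\nabla(f_i-g_i)(w_\la)$. Hence Assumption~\ref{ass} holds with $L=\max_{i,\la}v_i^\top H_\la^{-1}v_i$. Some quantitative assumption is necessary for $d\ge2$: letting $L\to\infty$ in Theorem~\ref{thm:lower} shows that the Hessian condition alone gives no finite bound.
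\end{remark}

The center of $\Lambda$ is always $(L/2)$-optimal, so only $\eps\le L/2$ is of interest.

\paragraph{What replaces quasiconvexity}
Let $\phi(\la)=-J(w_\la,\la)$ be the negated inner optimal value. Our algorithms never evaluate $\phi$, but their analysis rests on it.

\begin{lemma}[Structure of the outer problem]\label{lem:structure}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\phi$ is convex, and $G(\la)$ is a subgradient of $\phi$ at $\la$.
\item[(ii)] Under Assumption~\ref{ass}, $G=\nabla\phi$ and $\|G(\la)-G(\la')\|_\infty^2\le L\ip{G(\la)-G(\la')}{\la-\la'}$.
\item[(iii)] Under Assumption~\ref{ass}, either $F^*=0$ or $F^*$ is attained on a facet.
\end{enumerate}
\end{lemma}

\begin{remark}
Part (i) is standard duality. For $d=1$ it makes $G$ nondecreasing, so $F=|G|$ is quasiconvex without either condition of \citet[Lemma~1]{roh}. Part (ii) is an $\ell_1/\ell_\infty$ form of the theorem of \citet{baillon}.
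\end{remark}

\paragraph{Anchors}
Let $Q$ be $\Lambda$ or one of its facets, and let $I$ be the set of free coordinates of $Q$. For $\tau\ge0$ and an \emph{anchor} $a\in\RR^I$, define on $Q$ the convex function
\[
\psi_{\tau,a}(\la)=\phi(\la)+\tau\sum_{i\in I}c_i\big(x_i(\la)-a_i\big)^2,\qquad
\partial_i\psi_{\tau,a}(\la)=G_i(\la)+2\tau\big(x_i(\la)-a_i\big).
\]
Gradients of functions on $Q$ are taken in the free coordinates. A point $\bar\la\in Q$ with $F(\bar\la)\le\tau$ minimizes $\psi_{\tau,\bar a}$ for some $\bar a\in[-1,1]^I$. The next lemma shows that a rough guess of $\bar a$ is enough to reproduce its disparities.

\begin{lemma}[Anchoring]\label{lem:anchor}
Let Assumption~\ref{ass} hold, and let $\tau>0$ and $\bar\la,y\in Q$. Put $\bar a_i=x_i(\bar\la)+G_i(\bar\la)/(2\tau)$ for $i\in I$. If $\|a-\bar a\|_\infty\le\delta$ and $\ip{\nabla\psi_{\tau,a}(y)}{y-\bar\la}\le\eta$, then
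\[
\|G(y)-G(\bar\la)\|_\infty^2\le L\big(\eta+\tau\delta^2/2\big).
\]
\end{lemma}

The conclusion controls all $d$ disparities, including the one whose weight is fixed on a facet. Both lemmas are proved in Sec.~\ref{app:lemmas}.

\section{Update Rules}
\label{sec:rules}

We begin with a signed rule that uses the single anchor $a=0$. We then search over anchors to reach any accuracy.

\subsection{Signed Update with One Anchor}
\label{sec:signed}

FairBatch picks the index $i$ with the largest $|G_i(\la)|$ and moves $\la_i$ by $-\alpha\sign G_i(\la)$. Sec.~\ref{app:realize} gives an instance with $d=2$ and $F^*=0$ on which this rule never gets below disparity $7/20$, whatever the step size.

Given an upper bound $\tau$ on $F^*$, replace $G_i$ by
\[
r_i=G_i(\la)+2\tau x_i(\la).
\]
Call $i$ \emph{blocked} if $\la_i=0$ and $r_i>0$, or if $\la_i=c_i$ and $r_i<0$. Stop if every unblocked $i$ has $|r_i|\le\eta$. Otherwise, take the unblocked $i$ with the largest $|r_i|$ and set
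\begin{equation}\label{eq:rule}
\la_i\leftarrow\min\big\{c_i,\ \max\{0,\ \la_i-\alpha\sign r_i\}\big\}.
\end{equation}

\begin{theorem}[Signed update in every dimension]\label{thm:signed}
Let Assumption~\ref{ass} hold. Let $\tau\ge F^*$, $\eta>0$ and $0<\alpha\le\min\{c_{\min},\,\eta/(2L+4\tau/c_{\min})\}$. From any starting point, rule~\eqref{eq:rule} stops after $O\big(d+\alpha^{-1}\log(2+(L+\tau)/\eta)\big)$ updates at a point with
\[
F(\la)\le F^*+\sqrt{L\tau/2+2L\eta}.
\]
This remains true if each $G_i(\la)$ is measured with an arbitrary error of size at most $\eta/4$.
\end{theorem}

The proof is in Sec.~\ref{app:signed}. When exact fairness is attainable, one can take $\tau=0$, and the final disparity tends to zero with $\eta$. In general the excess $\sqrt{L\tau/2}$ remains. Theorem~\ref{thm:threshold} will show that reducing it has a cost exponential in $d$.

\subsection{Global Search over Anchors}
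\label{sec:global}

Suppose $0<F^*\le\tau$. By Lemmas~\ref{lem:structure}(iii) and~\ref{lem:anchor}, it suffices to minimize $\psi_{\tau,a}$ on each facet for a grid of anchors with spacing about $\eps/\sqrt{L\tau}$. Two issues remain. The value $F^*$ is unknown, and solving each convex problem from scratch would multiply the cost by $\log(L/\eps)$. We address the first by increasing a guess $\tau$ geometrically. For the second, we arrange the problems in a tree in which each one inherits an ellipsoid from its parent. Each problem then costs a number of queries that depends only on $d$.

Let $\tau_k=4^{-k}L$, and let $K$ be the least integer with $\tau_K\le\eps^2/(2L)$.

\begin{lemma}[Covering]\label{lem:cover}
Let Assumption~\ref{ass} hold, with $d\ge2$, $0<\eps\le L/2$ and $F\le L$ at the center of $\Lambda$. Let $Q$ be $\Lambda$ or a facet, and let $m$ be its dimension. After a preparation that uses $O(d^4K)$ queries, there is for each $k\in\{0,\dots,K\}$ a procedure $\textsc{Cover}(Q,k)$ that uses $O(d^4\,2^{m(K-k)})$ queries and has the following property. For every $\bar\la\in Q$ with $F(\bar\la)\le\tau_k$, it queries a point $y$ with $\|G(y)-G(\bar\la)\|_\infty\le\eps$.
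\end{lemma}

Sec.~\ref{app:cover} constructs this procedure, and Algorithm~\ref{alg} uses it as a subroutine.

\begin{algorithm}[h]
\DontPrintSemicolon
Query the center $\la^\circ$ of $\Lambda$\;
\eIf{$F(\la^\circ)>L$}{
On each facet, split each free coordinate into $\lceil L/(2\eps)\rceil$ equal parts and query all cell centers\;
}{
Prepare $\Lambda$ and all facets, and run $\textsc{Cover}(\Lambda,K)$\;
\For{$k=K,K-1,\dots,0$}{
Run $\textsc{Cover}(Q,k)$ for every facet $Q$\;
Leave the loop if some queried point has $F\le\tau_k+\eps$\;
}
}
Return the queried point with the smallest $F$, together with its model\;
\caption{Globally optimal batch selection for $d\ge2$}
\label{alg}
\end{algorithm}

\begin{theorem}[Global optimality]\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\eps\le L/2$. Algorithm~\ref{alg} (or bisection, if $d=1$) returns an $\eps$-optimal point after at most
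\[
Cd^5\left[\log\frac L\eps+\left(\frac{6\sqrt{L\min\{F^*,L\}}}{\eps}\right)^{d-1}\right]
\]
retrainings, where $C$ is an absolute constant and $0^0=1$.
\end{theorem}

\begin{remark}
The algorithm is not given $F^*$ or any bound on it. Its output is a single model, trained under valid sampling probabilities. The proof is in Sec.~\ref{app:main}.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

Let $N(d,L,\tau,\eps)$ be the least number of queries with which some randomized algorithm finds an $\eps$-optimal point, with probability at least $1/2$, on every instance that satisfies Assumption~\ref{ass} and $F^*\le\tau$. Finding a point means querying it.

All lower bounds below hold in a setting that favors the algorithm. The budgets are $c_i=1/d$. The losses are nonnegative, strongly convex and $C^\infty$. A query reveals $w_\la$ and the values and derivatives of every order of all losses at $w_\la$. In particular, the bounds apply to methods that use exact hypergradients.

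\subsection{A Fixed Number of Disparities}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for $0<\eps\le L/2$ and $\tau\ge0$:
\begin{enumerate}
\item[(i)] $N(d,L,\tau,\eps)\ge c_0\log(L/\eps)$ for every $d\ge1$;
\item[(ii)] $N(d,L,\tau,\eps)\ge\frac12\big(c_0\sqrt{L\min\{\tau,L/d\}}/\eps\big)^{d-1}$ for every $d\ge2$.
\end{enumerate}
\end{theorem}

The proof is in Sec.~\ref{app:lower}. Since $\min\{\tau,L/d\}\ge\min\{\tau,L\}/d$, this matches Theorem~\ref{thm:main}.

\begin{corollary}[Optimal number of retrainings]
For every $d\ge1$, $\tau\ge0$ and $0<\eps\le L/2$,
\[
N(d,L,\tau,\eps)=\Theta_d\left(\log\frac L\eps+\left(\frac{\sqrt{L\min\{\tau,L\}}}{\eps}\right)^{d-1}\right),
\]
with constants depending only on $d$. One deterministic algorithm attains this for all $\tau$ at once.
\end{corollary}

\begin{remark}
For $\tau\le L/d$, the bases of the powers in the two theorems differ only by an absolute constant.
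\end{remark}

\subsection{A Growing Number of Disparities}
\label{sec:growing}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Fix $L$, $0<\tau\le L/2$ and $\zeta\in(0,1)$. Consider the instances with $c_i=1/d$ that satisfy Assumption~\ref{ass} and $F^*\le\tau$.
\begin{enumerate}
\item[(i)] If $\eps\ge(1+\zeta)\sqrt{L\tau/2}$, rule~\eqref{eq:rule} finds an $\eps$-optimal point with $O(d)$ retrainings.
\item[(ii)] If $\eps\le(1-\zeta)\sqrt{L\tau/2}$, every algorithm that succeeds with probability at least $1/2$ on all these instances needs at least $\frac12\exp(\zeta^2d/50)$ retrainings.
\end{enumerate}
\end{theorem}

Thus the constant in the term $\sqrt{L\tau/2}$ of Theorem~\ref{thm:signed} is the best possible for an efficient outer optimizer. The proof is in Sec.~\ref{app:threshold}.

\section{Related Work}
\label{sec:related}

\paragraph{Fairness by Reweighting}
The bilevel problem and the signed update are due to \citet{roh}, who also use a threshold on the disparity in their trade-off experiments. Among later works, two are closest to ours. \citet{zeng} use a sum of squared disparities, identify a descent direction, and obtain a partial convergence guarantee. \citet{tanji} optimize a general fairness metric over group weights in a simplex, and prove $O(1/T)$ rates for a stationarity measure of single-loop methods. Their analysis includes the cost of the inner optimization, which ours does not. Our guarantee concerns the global optimum. We know of no earlier matching bounds for this goal when $d\ge2$.

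Other methods solve related problems globally. \citet{khalili} find the optimal equalized-loss predictor for two groups and strictly convex losses by bisection over constrained convex programs. The Lagrangian methods of \citet{agarwal} and \citet{cotter} handle many constraints and use the duality behind Lemma~\ref{lem:structure}(i). They return randomized mixtures of models, and their multipliers need not define sampling probabilities.

\paragraph{Convex Optimization}
By Lemma~\ref{lem:structure}, our task is to minimize the gradient norm of a convex function over a box. Work on small gradients, such as \citet{nesterov} and \citet{diakonikolas}, also uses regularization, but aims at a point where the gradient vanishes. The second term of our bound appears only when the box contains no such point.

Several of our tools are classical. Anchors are the parametrization of a monotone graph due to \citet{minty}, and placing a grid on them is analogous to the polytope approximations of \citet{dudley} and \citet{bronshtein}. For the Baillon--Haddad theorem on convex subsets, see \citet{wachsmuth}. We round sublevel sets by the shallow-cut ellipsoid method \citep{gls}. Skipping blocked coordinates is the GS-s selection rule \citep[see][]{karimireddy}. Hiding local perturbations is a standard route to oracle lower bounds \citep{ny}.

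\section{Conclusion}

We extended the global guarantee for fair batch selection from one disparity to any number, and determined the number of retrainings up to a factor depending only on $d$. For many disparities, an anchored signed update is optimal among all methods of subexponential cost.

The results have limits. They count exact inner solves. The empirical $0/1$ loss has discontinuous disparities, so it is covered only through the error tolerance of Theorem~\ref{thm:signed}. The hard instances have no uniform bound on their conditioning or higher derivatives, and such bounds may allow faster methods. The best polynomial factor in $d$ in Theorem~\ref{thm:main} remains open.

\begin{thebibliography}{17}

\bibitem[Roh et~al.(2021)]{roh}
Y.~Roh, K.~Lee, S.~E. Whang, and C.~Suh.
FairBatch: Batch selection for model fairness. In \emph{ICLR}, 2021. arXiv:2012.01696.

\bibitem[Hardt et~al.(2016)]{hardt}
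M.~Hardt, E.~Price, and N.~Srebro.
Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.

\bibitem[Zeng et~al.(2021)]{zeng}
Y.~Zeng, H.~Chen, and K.~Lee.
Improving fairness via federated learning. arXiv:2110.15545, 2021.

\bibitem[Tanji et~al.(2026)]{tanji}
S.~Tanji, S.~Vaiter, and Y.~Laguel.
Fairness-informed Pareto optimization: An efficient bilevel framework. arXiv:2601.13448, 2026.

\bibitem[Baillon and Haddad(1977)]{baillon}
J.-B. Baillon and G.~Haddad.
Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel J. Math.}, 26:137--150, 1977.

\bibitem[Khalili et~al.(2023)]{khalili}
M.~M. Khalili, X.~Zhang, and M.~Abroshan.
Loss balancing for fair supervised learning. In \emph{ICML}, 2023.

\bibitem[Agarwal et~al.(2018)]{agarwal}
A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach.
A reductions approach to fair classification. In \emph{ICML}, 2018.

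\bibitem[Cotter et~al.(2019)]{cotter}
A.~Cotter, H.~Jiang, and K.~Sridharan.
Two-player games for efficient non-convex constrained optimization. In \emph{ALT}, 2019.

\bibitem[Nesterov(2012)]{nesterov}
Y.~Nesterov.
How to make the gradients small. \emph{Optima}, 88, 2012.

\bibitem[Diakonikolas and Guzm\'an(2021)]{diakonikolas}
J.~Diakonikolas and C.~Guzm\'an.
Complementary composite minimization, small gradients in general norms, and applications. arXiv:2101.11041, 2021.

\bibitem[Minty(1962)]{minty}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.

\bibitem[Dudley(1974)]{dudley}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem[Bronshtein and Ivanov(1975)]{bronshtein}
E.~M. Bronshtein and L.~D. Ivanov.
The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16, 1975.

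\bibitem[Wachsmuth and Wachsmuth(2023)]{wachsmuth}
D.~Wachsmuth and G.~Wachsmuth.
A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert spaces. \emph{J. Convex Anal.}, 30(4):1319--1328, 2023.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Karimireddy et~al.(2019)]{karimireddy}
S.~P. Karimireddy, A.~Koloskova, S.~U. Stich, and M.~Jaggi.
Efficient greedy coordinate descent for composite problems. In \emph{AISTATS}, 2019.

\bibitem[Nemirovski and Yudin(1983)]{ny}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\end{thebibliography}

\appendix

\section{Appendix -- Upper Bounds and Algorithms}

\subsection{Proofs for Lemmas~\ref{lem:structure} and~\ref{lem:anchor}}
\label{app:lemmas}

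Here we establish the two structural facts of Sec.~\ref{sec:bilevel}.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(i) The function $\phi=\max_w[-J(w,\cdot)]$ is a maximum of affine functions, and
\[
\phi(\la')\ge-J(w_\la,\la')=\phi(\la)+\ip{G(\la)}{\la'-\la}.
\]

(ii) Put $v=\la'-\la$. Using (i) at both points gives
\[
0\le\phi(\la')-\phi(\la)-\ip{G(\la)}{v}\le\ip{G(\la')-G(\la)}{v}\le L\|v\|_1^2,
\]
so $G=\nabla\phi$ on $\Lambda$. Now let $\la,\la'$ be interior points. Convolve $\phi$ with a smooth probability density of small support. The result $\tilde\phi$ is smooth and convex near the segment $[\la,\la']$, and $\partial_{ii}\tilde\phi\le L$. Let $H\succeq0$ be the average of its Hessian over the segment. Then $\nabla\tilde\phi(\la')-\nabla\tilde\phi(\la)=Hv$, and by Cauchy--Schwarz,
\[
(e_i^\top Hv)^2\le H_{ii}\,v^\top Hv\le L\,v^\top Hv\qquad\text{for all }i.
\]
Shrinking the support proves the claim at interior points. Continuity of $G$ extends it to $\Lambda$.

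(iii) Suppose $F(\la^*)=F^*>0$. For $s\in(0,1)$, let $\la^s$ minimize $\phi-s\ip{G(\la^*)}{\cdot}$ over $\Lambda$. If $\la^s$ were interior, we would have $G(\la^s)=sG(\la^*)$ and $F(\la^s)<F^*$. So $\la^s$ lies on the boundary. Its optimality gives $\ip{G(\la^s)-sG(\la^*)}{\la^s-\la^*}\le0$. By (ii),
\[
\|G(\la^s)-G(\la^*)\|_\infty^2\le L(s-1)\ip{G(\la^*)}{\la^s-\la^*}\le L(1-s)F^*.
\]
Thus $F(\la^s)\to F^*$ as $s\to1$. The boundary is compact, so $F^*$ is attained on it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
For $i\in I$ put $v_i=x_i(y)-x_i(\bar\la)$, so that $y_i-\bar\la_i=c_iv_i$. By the definition of $\bar a$,
\[
G_i(y)-G_i(\bar\la)=\partial_i\psi_{\tau,a}(y)+2\tau(a_i-\bar a_i-v_i).
\]
The points $y$ and $\bar\la$ agree outside $I$, and $(t-v)v\le t^2/4$ for all real $t,v$. Hence
\[
\ip{G(y)-G(\bar\la)}{y-\bar\la}\le\eta+2\tau\sum_{i\in I}c_i(a_i-\bar a_i-v_i)v_i\le\eta+\tau\delta^2/2.
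\]
Lemma~\ref{lem:structure}(ii) finishes the proof.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:signed}}
\label{app:signed}

We analyze the rule of Sec.~\ref{sec:signed} with measurement errors included. Let $\psi=\psi_{\tau,0}$ on $Q=\Lambda$ and $\Delta=\psi-\min\psi$. The measured vector $r$ satisfies $\|r-\nabla\psi(\la)\|_\infty\le\eta/4$. Let $M$ be the largest $|r_i|$ over unblocked $i$, with $M=0$ if there are none. A blocked $i$ has $r_i(\la_i-\la_i')\le0$ for every $\la'\in\Lambda$. Therefore
\begin{equation}\label{eq:gap}
\ip{\nabla\psi(\la)}{\la-\la'}\le M+\eta/4\qquad\text{for all }\la'\in\Lambda.
\end{equation}

\paragraph{Accuracy}
At termination $M\le\eta$, so the right side of \eqref{eq:gap} is at most $2\eta$. Let $\la^*$ minimize $F$. If $\tau>0$, apply Lemma~\ref{lem:anchor} with $\bar\la=\la^*$, $a=0$ and $\delta=1$. If $\tau=0$, then $G(\la^*)=0$, and Lemma~\ref{lem:structure}(ii) applies directly. In both cases $\|G(\la)-G(\la^*)\|_\infty^2\le L\tau/2+2L\eta$.

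\paragraph{Number of updates}
Suppose $M>\eta$. Along coordinate $i$, the derivative $\partial_i\psi$ is Lipschitz with constant $L'=L+2\tau/c_{\min}$, and $L'\alpha\le\eta/2$. A step of length $s\le\alpha$ therefore lowers $\psi$ by at least
\[
s\,(M-\eta/4-L'\alpha/2)\ge sM/2.
\]
By convexity and \eqref{eq:gap}, $\Delta(\la)\le2M$. So a \emph{full} step, meaning one with $s=\alpha$, lowers $\Delta$ by at least $\max\{\alpha\Delta/4,\alpha\eta/2\}$. Initially $\Delta\le\max_\Lambda\|\nabla\psi\|_\infty\le L+2\tau$. The number of full steps is thus at most
\[
1+\frac4\alpha\log\max\Big\{1,\frac{L+2\tau}\eta\Big\}+\frac2\alpha.
\]
A shorter step leaves its coordinate at an endpoint. The next step in that coordinate points inward and is full, since $\alpha\le c_{\min}$. Hence the number of short steps is at most $d$ plus the number of full steps. \qed

\subsection{Proof for Lemma~\ref{lem:cover}}
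\label{app:cover}

This section builds the procedure used in Sec.~\ref{sec:global}. Identify $Q$ with a box in $\RR^m$, where $m\ge1$. A \emph{task} is a pair $(\psi,\gamma)$, where $\gamma>0$ and $\psi$ is $\phi|_Q$ or some $\psi_{\tau,a}$. Put
\[
\Delta_\psi=\psi-\min_Q\psi,\qquad S(\psi,\gamma)=\{\la\in Q:\Delta_\psi(\la)\le\gamma\}.
\]
The set $S(\psi,\gamma)$ is convex and has positive volume. Contracting toward a minimizer of $\psi$ shows that
\begin{equation}\label{eq:scale}
\vol S(\psi,t\gamma)\le t^m\vol S(\psi,\gamma)\qquad(t\ge1).
\end{equation}
An ellipsoid $E$ \emph{fits} the task if $S(\psi,\gamma)\subseteq E$ and $\vol E\le(128m^3)^m\vol S(\psi,\gamma)$. A task $(\psi',\gamma/4)$ is a \emph{child} of $(\psi,\gamma)$ if
\begin{equation}\label{eq:child}
\Delta_{\psi'}\le2\Delta_\psi+\gamma/2\quad\text{and}\quad\Delta_\psi\le2\Delta_{\psi'}+\gamma/2\qquad\text{on }Q.
\end{equation}

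\begin{lemma}[Solving a child]\label{lem:refine}
Suppose $(\psi,\gamma)$ is a child of a task for which a fitting ellipsoid is known. With $O(m^3\log(2m))$ queries, one can find an ellipsoid that fits $(\psi,\gamma)$ and query a point $y$ such that
\[
\|G(y)-G(p)\|_\infty^2\le16mL\gamma\qquad\text{for every minimizer $p$ of $\psi$ on $Q$.}
\]
\end{lemma}

\begin{proof}
Write $S=S(\psi,\gamma)$. Let the parent be $(\tilde\psi,4\gamma)$, and let $E$ fit it. By \eqref{eq:child},
\[
S\subseteq S(\tilde\psi,4\gamma)\subseteq S(\psi,10\gamma).
\]
With \eqref{eq:scale}, this gives $S\subseteq E$ and $\vol E\le(1280m^3)^m\vol S$.

Repeat the following round. Write $E=\{o+Az:\|z\|_2\le1\}$, and form the $2m$ test points $y=o\pm Ae_j/(8m)$.
\begin{enumerate}
\item If a test point $y$ lies outside $Q$, let $n$ be the outer normal of a constraint that it violates.
\item Otherwise, query all test points. If one has $\|A^\top\nabla\psi(y)\|_2\ge8m\gamma$, let $n=\nabla\psi(y)$. If none does, stop.
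\item Replace $E$ by the ellipsoid given below, which contains $\{\la\in E:\ip n{\la-o}\le\|A^\top n\|_2/(4m)\}$.
\end{enumerate}

\emph{The cuts keep $S$.} Let $\la\in S$. In step 1 we have $\ip n{\la-y}\le0$. In step 2 we have
\[
\ip n{\la-y}\le\psi(\la)-\psi(y)\le\gamma\le\|A^\top n\|_2/(8m).
\]
In both cases $\ip n{y-o}\le\|A^\top n\|_2/(8m)$, so $\la$ survives step 3.

\emph{The cuts reduce volume.} Choose affine coordinates in which $E$ is the unit ball and the cut is $z_1\le b$, where $b=1/(4m)$. The surviving points satisfy
\[
\|z\|_2^2+\tfrac1m(z_1+1)(z_1-b)\le1,
\]
and this inequality defines the new ellipsoid. Completing the square in $z_1$ turns it into $(1+\frac1m)(z_1-z_1^\circ)^2+\sum_{j\ge2}z_j^2\le\varrho^2$, with
\[
\varrho^2=1+\frac bm+\frac{(1-b)^2}{4m(m+1)}\le1+\frac1{2m^2}.
\]
The squared volume ratio is $\varrho^{2m}/(1+1/m)\le\exp((1/2-\log2)/m)$. So the volume shrinks by a factor of at most $e^{-1/(11m)}$. There are therefore at most $11m^2\log(1280m^3)$ cuts, and each round uses at most $2m$ queries.

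\emph{The final ellipsoid fits.} At termination, every test point $y$ lies in $Q\cap E$, and $p\in S\subseteq E$. Thus
\begin{equation}\label{eq:test}
\Delta_\psi(y)\le\ip{\nabla\psi(y)}{y-p}\le2\|A^\top\nabla\psi(y)\|_2\le16m\gamma.
\end{equation}
The convex hull of the test points therefore lies in $S(\psi,16m\gamma)$. It also contains the copy of $E$ scaled about $o$ by $1/(8m^{3/2})$. By \eqref{eq:scale}, $\vol E\le(8m^{3/2}\cdot16m)^m\vol S$, so $E$ fits.

Finally, $\psi-\phi$ is convex and $\ip{\nabla\psi(p)}{y-p}\ge0$. Hence
\[
\ip{G(y)-G(p)}{y-p}\le\ip{\nabla\psi(y)-\nabla\psi(p)}{y-p}\le16m\gamma
\]
by \eqref{eq:test}. Lemma~\ref{lem:structure}(ii) gives the last claim.
\end{proof}

\begin{lemma}[Three kinds of children]\label{lem:children}
Let $\gamma,\tau>0$.
\begin{enumerate}
\item[(a)] $(\psi,\gamma/4)$ is a child of $(\psi,\gamma)$.
\item[(b)] $(\psi_{\tau,0},\tau)$ is a child of $(\phi,4\tau)$.
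\item[(c)] $(\psi_{\tau,a'},\gamma/4)$ is a child of $(\psi_{\tau,a},\gamma)$ if $4\tau\|a-a'\|_\infty^2\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), we have $0\le\psi_{\tau,0}-\phi\le\tau/4$, so the two gap functions differ by at most $\tau/4$.

For (c), call the two functions $\psi$ and $\psi'$, let $p$ and $p'$ be their minimizers, and put $\delta=\|a-a'\|_\infty$. Strong convexity and Cauchy--Schwarz give
\[
\Delta_\psi(\la)\ge\tau\sum_{i\in I}(\la_i-p_i)^2/c_i\ge\tau\|\la-p\|_1^2 .
\]
Hence $2\tau\delta\|\la-p\|_1\le\Delta_\psi(\la)+\tau\delta^2$ for all $\la\in Q$. The function $\psi'-\psi$ is affine with gradient $2\tau(a-a')$. Therefore
\[
\Delta_{\psi'}(\la)\le\Delta_\psi(\la)-\Delta_\psi(p')+2\tau\delta\big(\|\la-p\|_1+\|p'-p\|_1\big)\le2\Delta_\psi(\la)+2\tau\delta^2 .
\]
Since $2\tau\delta^2\le\gamma/2$, this is the first inequality in \eqref{eq:child}. The second follows by symmetry.
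\end{proof}

\paragraph{Preparation}
Since $F\le L$ at the center, $F\le3L/2$ on $\Lambda$. Thus $\phi$ varies by at most $3L/2$, and $S(\phi,4\tau_0)=Q$. The ellipsoid concentric with $Q$ with semi-axes $\sqrt m\,c_i/2$ contains $Q$ and has volume at most $m^{m/2}\vol Q$, so it fits this task. Using Lemmas~\ref{lem:refine} and~\ref{lem:children}(a), compute and store fitting ellipsoids for $(\phi,4\tau_k)$, $k=1,\dots,K$. This takes $O(d^4K)$ queries.

\paragraph{The procedure $\textsc{Cover}(Q,k)$}
For $\ell=0,\dots,K-k$, split $[-1,1]^I$ into $2^{m\ell}$ dyadic cubes of half-side $2^{-\ell}$. To the cube with center $a$, assign the task $(\psi_{\tau_k,a},\tau_{k+\ell})$.

The task at depth $0$ is a child of the stored task $(\phi,4\tau_k)$, by Lemma~\ref{lem:children}(b). Passing from a cube at depth $\ell$ to one of its subcubes moves the center by $2^{-\ell-1}$ in $\ell_\infty$, and $4\tau_k4^{-\ell-1}=\tau_{k+\ell}$. So Lemma~\ref{lem:children}(c) applies along every edge of this tree. Below each task at depth $K-k$, append a chain of $q=\lceil\log_4(32d)\rceil$ children of kind (a). Solve all tasks from the top down with Lemma~\ref{lem:refine}. There are at most $(q+2)2^{m(K-k)}$ tasks, so this takes $O(d^4\,2^{m(K-k)})$ queries.

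\paragraph{The covering property}
Let $\bar\la\in Q$ with $F(\bar\la)\le\tau_k$. Its anchor $\bar a$ from Lemma~\ref{lem:anchor}, with $\tau=\tau_k$, lies in $[-1,1]^I$. So some center $a$ at depth $K-k$ has $\|a-\bar a\|_\infty\le2^{k-K}$. Let $p$ minimize $\psi_{\tau_k,a}$ on $Q$. Lemma~\ref{lem:anchor} with $\eta=0$ gives
\[
\|G(p)-G(\bar\la)\|_\infty^2\le L\tau_K/2\le\eps^2/4 .
\]
The last task in the chain below $a$ has tolerance $\tau_{K+q}\le\eps^2/(64dL)$. By Lemma~\ref{lem:refine}, solving it queries a point $y$ with $\|G(y)-G(p)\|_\infty\le\eps/2$. The triangle inequality completes the proof of Lemma~\ref{lem:cover}. \qed

\subsection{Proof for Theorem~\ref{thm:main}}
\label{app:main}

We now analyze Algorithm~\ref{alg} of Sec.~\ref{sec:global}. For $d=1$, the function $G$ is nondecreasing, so bisection on its sign keeps a minimizer of $F$ in the current interval. It reaches accuracy $\eps$ in $O(\log(L/\eps))$ queries. Let $d\ge2$ and put $R=\sqrt{L\min\{F^*,L\}}/\eps$.

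\paragraph{Case 1 ($F(\la^\circ)>L$)}
Then $F^*>L/2$, and by Lemma~\ref{lem:structure}(iii) a minimizer lies on a facet. Some cell center is within $\ell_1$-distance $\eps/L$ of it, and is therefore $\eps$-optimal. Since $\lceil L/(2\eps)\rceil\le L/\eps\le\sqrt2R$, there are at most $1+2d(\sqrt2R)^{d-1}$ queries.

\paragraph{Case 2 ($F(\la^\circ)\le L$)}
We first claim that if $F^*\le\tau_k$, an $\eps$-optimal point has been queried by the end of round $k$. If $F^*=0$, then $\textsc{Cover}(\Lambda,K)$ supplies one. Otherwise a minimizer lies on a facet $Q$, and $\textsc{Cover}(Q,k)$ supplies one.

Consequently the loop ends no later than the first round with $\tau_k\ge F^*$. Such a round exists because $\tau_0=L\ge F^*$. Let $k$ be the last round executed. If $F^*\le\tau_k$, the output is $\eps$-optimal by the claim. If $F^*>\tau_k$, the exit test gives an output with $F\le\tau_k+\eps<F^*+\eps$.

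It remains to count queries. We have $K=O(\log(L/\eps))$. The preparations, $\textsc{Cover}(\Lambda,K)$ and round $K$ together use $O(d^5\log(L/\eps))$ queries. If $k<K$, the loop did not end in round $k+1$, so $F^*>\tau_k/4$. Minimality of $K$ gives $\tau_K>\eps^2/(8L)$. Thus
\[
2^{K-k}=\sqrt{\tau_k/\tau_K}<\sqrt{32LF^*}/\eps<6R .
\]
The costs of rounds $K-1,\dots,k$ are bounded by a geometric series with sum $O(d^5(6R)^{d-1})$. \qed

\section{Appendix -- Lower Bounds}

\subsection{Building Instances, and a Failure of the Original Rule}
\label{app:realize}

The instances for Sec.~\ref{sec:lower} are specified through $\phi$, always with $c_i=1/d$. Call $\phi:\RR^d\to\RR$ \emph{admissible} if it is $C^\infty$ and strongly convex, and $\partial_{ii}\phi\le L$ everywhere for all $i$.

\begin{lemma}\label{lem:realize}
Any finite family of admissible functions can be realized by instances with nonnegative, strongly convex, $C^\infty$ losses, such that $G=\nabla\phi$ and Assumption~\ref{ass} holds. If two members agree near $\la$, their instances have the same $w_\la$ and the same losses near $w_\la$.
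\end{lemma}

\begin{proof}
The Hessian of $\phi$ is positive definite with diagonal at most $L$. Hence $|\partial_{ij}\phi|\le L$, and its eigenvalues are at most $dL$. The gradient $\nabla\phi$ is a diffeomorphism of $\RR^d$. The conjugate $\phi^*$ is $C^\infty$ and $1/(dL)$-strongly convex. For $w\in\RR^d$ put
\[
f_i(w)=\frac{(w_i-dL)^2}{4dL},\qquad g_i(w)=\frac{(w_i+dL)^2}{4dL},\qquad h(w)=\phi^*(w)-\sum_ic_ig_i(w)+h_0 .
\]
The Hessian of $\sum_ic_ig_i$ has norm at most $1/(2dL)$, so $h$ is strongly convex. One constant $h_0$ makes $h$ nonnegative for the whole family.

Since $g_i-f_i=w_i$, we have $J(w,\la)=\phi^*(w)-\ip\la w+h_0$. Thus $G(\la)=w_\la=\nabla\phi(\la)$, and $|\partial_{ij}\phi|\le L$ gives Assumption~\ref{ass}. The last claim follows from the identity $\phi^*(\nabla\phi(\la'))=\ip{\la'}{\nabla\phi(\la')}-\phi(\la')$, because $\nabla\phi$ is an open map.
\end{proof}

\begin{lemma}\label{lem:hide}
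Let $\phi_0$ be admissible, and let $\phi_z$ be drawn at random from a finite admissible family. Suppose that $\phi_z=\phi_0$ outside a closed set $B_z$ containing all $\eps$-optimal points of its instance. Suppose also that $\Pr_z[\la\in B_z]\le p$ for every $\la\in\Lambda$. Then succeeding with probability $1/2$ on every $\phi_z$ requires at least $1/(2p)$ queries.
\end{lemma}

\begin{proof}
Fix the randomness of an algorithm with $N$ queries and run it on $\phi_0$. With probability at least $1-Np$ over $z$, none of its queries lies in $B_z$. In that event, by Lemma~\ref{lem:realize}, the run on $\phi_z$ is identical and fails. Averaging over the randomness gives $Np\ge1/2$.
\end{proof}

\paragraph{The original rule at $d=2$}
Apply Lemma~\ref{lem:realize} with $L=5$ to
\[
\phi(\la)=\tfrac12(\la-\la^*)^\top\begin{pmatrix}5&3\\3&2\end{pmatrix}(\la-\la^*),\qquad\la^*=(\tfrac1{20},\tfrac1{20}).
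\]
Here $F^*=0$ is attained in the interior of $\Lambda=[0,\frac12]^2$. On the segment $\la_2=1/4$ we have
\[
G_1=5\la_1+\tfrac7{20}>G_2=3\la_1+\tfrac14>0 .
\]
Started at the center, the rule of \citet{roh} therefore only decreases $\la_1$. Without clipping it leaves $\Lambda$. With clipping it stays at $(0,\frac14)$, where $F=7/20$.

\subsection{Proof for Theorem~\ref{thm:lower}}
\label{app:lower}

Both parts use the same perturbation. Fix a smooth function $\omega$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. In any dimension, put
\[
\chi(y)=-\kappa\,y_1\,\omega(\|y\|_2^2).
\]
This function vanishes outside the unit ball and equals $-\kappa y_1$ for $\|y\|_2\le1/2$. Its Hessian has operator norm at most $\kappa(6\|\omega'\|_\infty+4\|\omega''\|_\infty)$. Fix an absolute constant $\kappa\in(0,1/4]$ that makes this at most $1/2$.

\paragraph{Part (i)}
Let $\theta=\kappa/2$, and let $n$ be the largest integer with $L\theta^n/4>\eps$. One query is always needed, so it suffices to prove $N\ge n/4$ when $n\ge1$.

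For $\sigma=(\sigma_0,\dots,\sigma_{n-1})\in\{\pm1\}^n$, put $s_0=0$ and $s_{k+1}=s_k+\kappa\sigma_k\theta^k$. Let $I_k=[s_k-\theta^k,s_k+\theta^k]$. The interval $I_{k+1}$ lies inside the middle half of $I_k$, and its two possible positions are disjoint. Define
\[
u_\sigma(s)=\frac{s^2}2+\sum_{k=0}^{n-1}\sigma_k\theta^{2k}\chi\Big(\frac{s-s_k}{\theta^k}\Big).
\]
The $k$th summand is supported in $I_k$ and is affine on its middle half. At each point, at most one summand therefore has a nonzero second derivative, and $1/2\le u_\sigma''\le3/2$. On $I_n$ we have $u_\sigma'(s)=s-\sum_k\kappa\sigma_k\theta^k=s-s_n$. By monotonicity, $|u_\sigma'|\ge\theta^n$ outside $I_n$.

Let $s(\la)=2\sum_i\la_i-1$, which lies in $I_0$ for $\la\in\Lambda$, and put
\[
\phi_\sigma(\la)=\frac L8u_\sigma(s(\la))+\frac L8\sum_i\Big(\la_i-\frac1d\sum_j\la_j\Big)^2 .
\]
This function is strongly convex, and $\partial_{ii}\phi_\sigma\le3L/4+L/4$, so it is admissible. Its gradient vanishes at the point of $\Lambda$ with all coordinates equal to $(1+s_n)/(2d)$, so $F^*=0$. The average of the $G_i(\la)$ is $\frac L4u_\sigma'(s(\la))$. Hence every $\eps$-optimal point has $s(\la)\in I_n$.

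Draw $\sigma$ uniformly. At a query $\la$, reveal $\sigma_k$ for every $k<n$ with $s(\la)\in I_k$, in increasing order of $k$. The revealed signs determine $\phi_\sigma$ near $\la$, and hence the answer. Whether $\sigma_k$ is revealed depends only on the query and on earlier signs, so the unrevealed signs remain independent and uniform. After a new sign $\sigma_k$ is revealed, $s(\la)\in I_{k+1}$ holds with conditional probability at most $1/2$. Each query thus reveals at most two new signs in expectation. Success requires all $n$ signs to be revealed. By Markov's inequality, $N$ queries succeed with probability at most $2N/n$, so $N\ge n/4$.

\paragraph{Part (ii)}
The class of instances grows with $\tau$, so we may assume $0<\tau\le L/d$. Put $m=d-1$ and
\[
b=\frac{\tau d}2\le\frac L2,\qquad H=\operatorname{diag}\Big(\frac L2,b,\dots,b\Big),\qquad\varrho=\frac{2\eps}{\kappa\sqrt{L/2}},\qquad z^\circ=\Big(0,\frac1{2d},\dots,\frac1{2d}\Big).
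\]
For $z$ on the facet $\{\la_1=0\}$, define
\[
\phi_0(\la)=(\tau+2\eps)\la_1+\tfrac12(\la-z^\circ)^\top H(\la-z^\circ),\qquad
\phi_z(\la)=\phi_0(\la)+\varrho^2\chi\big(H^{1/2}(\la-z)/\varrho\big).
\]
We have $H/2\preceq\nabla^2\phi_z\preceq3H/2$, so these functions are admissible. They agree outside $B_z=\{\la:\|H^{1/2}(\la-z)\|_2\le\varrho\}$.

At $z$, the perturbation adds $-2\eps e_1$ to the gradient. Thus $G_1(z)=\tau$, and $|G_i(z)|\le b/(2d)\le\tau$ for $i\ge2$. Hence $F^*\le\tau$. On $\Lambda\setminus B_z$ we have $G_1\ge\tau+2\eps$, so all $\eps$-optimal points lie in $B_z$.

Take a maximal set $Z$ of points on the facet with pairwise Euclidean distances greater than $2\varrho/\sqrt b$. The sets $B_z$, $z\in Z$, are disjoint. By maximality, the balls of radius $2\varrho/\sqrt b$ around $Z$ cover the facet, whose volume is $d^{-m}$. The unit ball of $\RR^m$ has volume at most $(2\pi e/m)^{m/2}$. Using $m\ge d/2$,
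\[
|Z|\ge\left(\frac{\sqrt{bm}}{2\varrho d\sqrt{2\pi e}}\right)^m\ge\left(\frac{\kappa\sqrt{L\tau}}{47\,\eps}\right)^{d-1}.
\]
Lemma~\ref{lem:hide}, with $z$ uniform on $Z$ and $p=1/|Z|$, finishes the proof. \qed

\subsection{Proof for Theorem~\ref{thm:threshold}}
\label{app:threshold}

Finally, we prove the two sides of the threshold in Sec.~\ref{sec:growing}.

\paragraph{Part (i)}
Apply Theorem~\ref{thm:signed} with $\eta=\zeta\tau/2$ and $\alpha=\min\{1/d,\ \eta/(2L+4\tau d)\}$. The excess disparity is at most $\sqrt{(1+2\zeta)L\tau/2}\le\eps$. For fixed $L$, $\tau$ and $\zeta$, we have $1/\alpha=O(d)$.

\paragraph{Part (ii)}
Put $\eps_0=\sqrt{L\tau/2}$, which is at least $\tau$. Let $b=\zeta/5$, $\theta=1-4b$ and $\mu=b\tau/2$. If $d<1/b$, the claimed bound is less than one, so assume $d\ge1/b$.

Choose a smooth convex $P:\RR\to\RR$ with $P=0$ on $(-\infty,b]$, $P'=1$ on $[1-b,\infty)$ and $P''\le1/(1-3b)$. Such a function exists because $[b,1-b]$ is longer than $1-3b$. For uniformly random signs $\sigma_2,\dots,\sigma_d$, define
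\begin{align*}
s_\sigma(\la)&=-\frac{2\eps_0}\tau\la_1+\sum_{i\ge2}\sigma_i\Big(2\la_i-\frac1d\Big),\\
\phi_0(\la)&=\theta(\tau+\eps_0)\la_1+\frac\mu2\|\la\|_2^2,\qquad
\phi_\sigma(\la)=\phi_0(\la)+\frac{\theta\tau}2P(s_\sigma(\la)).
\end{align*}
We have $\partial_{11}\phi_\sigma=\mu+\theta LP''$, and $\partial_{ii}\phi_\sigma=\mu+2\theta\tau P''$ for $i\ge2$. Since $2\tau\le L$ and $\theta/(1-3b)\le1-b$, all of these are at most $\mu+(1-b)L\le L$. So $\phi_0$ and $\phi_\sigma$ are admissible. They agree outside $B_\sigma=\{\la:s_\sigma(\la)\ge b\}$.

Consider the vertex with $\la_1=0$ and $\la_i=(1+\sigma_i)/(2d)$ for $i\ge2$. There $s_\sigma=1-1/d\ge1-b$, so $G_1=\theta\tau$ and $G_i=\theta\tau\sigma_i+\mu\la_i$. Thus $F^*\le\theta\tau+\mu\le\tau$. On $\Lambda\setminus B_\sigma$ we have $F\ge\theta(\tau+\eps_0)$, and therefore
\[
F-F^*\ge\theta\eps_0-\mu>(1-5b)\eps_0\ge\eps .
\]
So all $\eps$-optimal points lie in $B_\sigma$.

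For a fixed $\la\in\Lambda$, the first term of $s_\sigma(\la)$ is nonpositive, and each $\sigma_i$ has a coefficient of size at most $1/d$. Hoeffding's inequality gives
\[
\Pr\nolimits_\sigma[\la\in B_\sigma]\le\exp(-b^2d/2)=\exp(-\zeta^2d/50).
\]
Lemma~\ref{lem:hide} completes the proof. \qed

\end{document}
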